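\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\MFG}{MFG}
\DeclareMathOperator{\Adm}{Adm}
\DeclareMathOperator{\Opt}{Opt}
\newcommand{\dist}{\mathbf d}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\CX}{\mathcal C_X}
\newcommand{\diff}{\,\mathrm d}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label={\textnormal{(\alph*)}}}

\title{Existence and asymptotic behavior of Lagrangian equilibria for first-order optimal-exit mean field games with vanishing speed}
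\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order mean field games in which agents move in a proper metric space, minimize their exit time plus an exit cost, and have a maximal speed that depends on the distribution of the crowd. Earlier existence theorems require this speed to be bounded away from zero. We allow it to vanish, as it does under Hughes' law. We assume that it is continuous, grows at most linearly, and is locally Lipschitz in the position, uniformly in the distribution. Agents choose where to stop on the target, the exit cost is lower semicontinuous, and an agent who cannot reach the target has infinite cost.

If the speed is positive on the target, a Lagrangian equilibrium exists for every initial distribution. Without any positivity, one exists if the space is quasiconvex and the initial distribution gives no mass to porous sets, or if the space is a closed subset of $\R^d$ and the initial distribution gives no mass to its boundary or to $C^1$ hypersurfaces. Conversely, every distribution on $\R^d$ that charges a $C^2$ hypersurface is the initial distribution of a game of Hughes type with no equilibrium. We also bound the exit times when agents can be stopped only by those ahead of them, and give conditions under which limits of equilibria are equilibria.

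\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 49N80, 91A16, 93C15, 28A75.

\medskip
\noindent\textbf{Keywords.} Mean field games, Lagrangian equilibria, vanishing speed, Hughes' law, existence of equilibria, porous sets.
\end{abstract}

\section{Introduction}

Mean field games, introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e, and Caines \cite{HMC}, describe equilibria among a continuum of rational agents. When the agents are pedestrians leaving a building, the game has no fixed horizon, and congestion limits how fast each of them can walk. This leads to the following model. Agents move in a metric space $X$ towards a target $\Gamma$, and each one pays their exit time plus a cost $g$ depending on the exit point. If $m_t$ is the distribution of the crowd at time $t$, every trajectory $\gamma$ must satisfy
\begin{equation}\label{eq:constraint}
|\dot\gamma|(t)\le K(m_t,\gamma(t)).
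\end{equation}
The main example is
\begin{equation}\label{eq:kernel}
K(\mu,x)=\kappa\Bigl(\int_X\chi(x,y)\diff\mu(y)\Bigr),
\end{equation}
where the integral is the density perceived at $x$. The classical speed law, used in Hughes' model \cite{Hughes}, is $\kappa(s)=(1-s)_+$: motion stops at a critical density.

This game was introduced by Mazanti and Santambrogio \cite{MS} and studied further in \cite{DM,SM1,SM2}. Equilibria are understood there in the Lagrangian sense, as probability measures on trajectories. The closest earlier result is Mazanti's existence theorem in proper metric spaces \cite[Theorem~5.2]{Maz}. All these works assume that $K\ge K_{\min}>0$. This excludes Hughes' law, even in the nonlocal form \eqref{eq:kernel}, whenever the critical density can be reached.

The lower bound is used to show that the value function is finite and depends continuously on the position and on the behavior of the crowd. Without it, these properties fail. For instance, take $X=\R$, $\Gamma=\{0\}$, $g=0$, and the maximal speed $k(t,x)=(1-t)_+$. An agent starting at $1/2$ exits at time $1$. That agent never exits if the starting point is moved slightly to the right, or if $k$ is multiplied by any constant less than $1$. Such jumps destroy the closedness of the best-reply map, on which the fixed-point argument relies.

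In this paper we remove the lower bound. We assume that $K\ge0$ is continuous, grows at most linearly, and is locally Lipschitz in $x$ uniformly in $\mu$. Agents choose where to stop on $\Gamma$, and $g$ is only lower semicontinuous. An agent who cannot reach $\Gamma$ has infinite cost and is indifferent among admissible trajectories. Our main result, Theorem~\ref{thm:existence}, provides an equilibrium in each of three cases:
\begin{itemize}
\item $K$ is positive on the target. Here $X$ is any proper metric space and $m_0$ is arbitrary. This case already contains \cite[Theorem~5.2]{Maz}.
\item $X$ is proper and quasiconvex, and $m_0$ gives no mass to porous sets. This includes all measures absolutely continuous with respect to a doubling measure.
\item $X\subset\R^d$ is closed, and $m_0$ gives no mass to $\partial X$ or to any $C^1$ hypersurface.
\end{itemize}
In the last two cases $K$ may vanish anywhere, and some restriction on $m_0$ is then unavoidable. By Theorem~\ref{thm:nonexistence}, whenever $m_0\in\PP(\R^d)$ charges a $C^2$ hypersurface, there is a game with Hughes' law, a Lipschitz kernel, and $g=0$ that has no equilibrium. On the real line, the initial distributions for which all our games have an equilibrium are therefore exactly the atomless ones. For $d\ge2$, we leave open the gap between $C^1$ and $C^2$.

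The proof shows that the value function can jump upwards only at very few starting points. These are points from which every optimal agent arrives with no margin at all. An agent placed slightly further along the same route does have a margin, and so does an agent placed anywhere in a ball of comparable size. Hence the exceptional points form a countable union of porous sets. In $\R^d$ we also show that these routes have an initial direction, however slowly the agent starts, and this leads to $C^1$ hypersurfaces.

Several ingredients come from earlier work. The fixed-point scheme for measures on trajectories is that of \cite{CC,MS,Maz}, and distributional equilibria of large games go back to \cite{MasColell}. Comparing two speeds along a fixed path by Gr\"onwall's inequality is a technique of \cite{MS,DM,Maz}. Our estimate of the exceptional set is related to the non-fattening of Euclidean fronts moving with nonnegative Lipschitz speed, which was quantified by Ley \cite{Ley} and used for nonlocal equations by Barles and Ley \cite{BL}. For speeds bounded below, the regularity of extremal trajectories was used to study reachable sets and value functions in \cite{BCLM,CaCa}, and our comparison of a route with its chords follows the spirit of those works.

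Section~\ref{sec:notation} collects notation and classical tools. Section~\ref{sec:model} presents the game and the assumptions, and Section~\ref{sec:prelim} estimates the exceptional set. Section~\ref{sec:main} contains the results on existence and nonexistence, on asymptotic behavior, and on dependence on the data.

\section{Notation and definitions}\label{sec:notation}

We write $\R_+=[0,+\infty)$ and $a_+=\max(a,0)$, and we set $\inf\emptyset=+\infty$. Open and closed balls of a metric space $(X,\dist)$ are denoted by $B(x,r)$ and $\overline B(x,r)$. The space is \emph{proper} if its closed balls are compact. It is \emph{quasiconvex} if there is $D\ge1$ such that any two points $x,y$ are joined by a curve of length at most $D\dist(x,y)$.

The space $\CX$ of continuous curves $\R_+\to X$ carries the topology of locally uniform convergence, and is Polish when $X$ is proper. We set $e_t(\gamma)=\gamma(t)$. The Borel probability measures on a Polish space $Y$ form the space $\PP(Y)$, equipped with weak convergence. Pushforwards are denoted by $f_\#\mu$. The Wasserstein distance $\mathbf W_p$ is allowed to take the value $+\infty$. For an arbitrary set $A$, the notation $\mu(A)=0$ means that $A$ lies in a Borel set of measure zero.

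A \emph{$C^j$ hypersurface} is an embedded $C^j$ submanifold of $\R^d$ of dimension $d-1$. For $d=1$, it is a discrete set.

\begin{definition}
A set $A\subset X$ is \emph{porous} if, for each $x\in A$, there is $\alpha\in(0,1]$ with the following property: for all small $r>0$, some ball $B(y,\alpha r)$ with $y\in\overline B(x,r)$ is disjoint from $A$.
\end{definition}

\begin{remark}\label{rem:porous}
Let $\mathfrak m$ be a doubling measure on $X$, that is, $0<\mathfrak m(B(x,2r))\le C\,\mathfrak m(B(x,r))<+\infty$ for all $x\in X$ and $r>0$. No point of a porous set $A$ is an $\mathfrak m$-density point of $\overline A$. By Lebesgue's differentiation theorem \cite[Theorem~1.8]{Heinonen}, $\mathfrak m(A)=0$. If $X\subset\R^d$ carries the Euclidean distance, a porous subset of $X$ is also porous in $\R^d$, and so has Lebesgue measure zero.
\end{remark}

We use the following classical results.
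\begin{itemize}
\item \emph{Comparison.} Let $V(t,w)$ be real-valued, continuous, and Lipschitz in the real variable $w$ uniformly in $t$. Let $u$ be Lipschitz with $\dot u\le V(t,u)$ a.e., and let $\dot v=V(t,v)$. If $u\le v$ (respectively, $u<v$) at some time, the same holds at all later times.
\item \emph{Jankov--von Neumann theorem} \cite[Theorems~18.1 and~21.10]{Kechris}. Let $\mathcal N$ be a Borel subset of a product $Y\times Y'$ of Polish spaces. Its projection on $Y$ is universally measurable, and is the domain of a universally measurable map whose graph lies in $\mathcal N$.
\item \emph{Whitney's extension theorem} \cite[Section~6.5]{EG}. Let $Z\subset\R^d$ be compact and $\nu\colon Z\to\R^d$ continuous, with $\langle\nu(x),y-x\rangle=o(|y-x|)$ uniformly for $x,y\in Z$. Then some $f\in C^1(\R^d)$ satisfies $f=0$ and $\nabla f=\nu$ on $Z$.
\item \emph{Kakutani--Fan--Glicksberg theorem} \cite{Glicksberg}. A set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if its graph is closed and its values are nonempty and convex.
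\end{itemize}

\section{The model}\label{sec:model}

\subsection{Description of the model}

The game $\MFG(X,\Gamma,K,g,m_0)$ is specified by a metric space $X$, a target $\Gamma\subset X$, a maximal speed $K\colon\PP(X)\times X\to\R_+$, an exit cost $g\colon\Gamma\to\R_+$, and an initial distribution $m_0\in\PP(X)$. We always extend $g$ by $+\infty$ outside $\Gamma$. We first describe the problem of a single agent whose speed limit is given.

\begin{definition}
Let $k\colon\R_+\times X\to\R_+$ be continuous.
\begin{enumerate}
\item A continuous curve $\gamma$ is \emph{admissible} on an interval if, for all $t\le t'$ in that interval,
\begin{equation}\label{eq:adm}
\dist(\gamma(t),\gamma(t'))\le\int_t^{t'}k(r,\gamma(r))\diff r.
\end{equation}
Equivalently, $\gamma$ is locally Lipschitz and its metric derivative is a.e.\ at most $k(t,\gamma(t))$. The curves admissible on $\R_+$ form the set $\Adm(k)$.
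\item The \emph{exit time} and the \emph{cost} of $\gamma\in\CX$ are
\[
\tau(\gamma)=\inf\{t\ge0\mid\gamma\text{ is constant on }[t,+\infty)\},\qquad
J(\gamma)=\tau(\gamma)+g\bigl(\gamma(\tau(\gamma))\bigr),
\]
with $J(\gamma)=+\infty$ if $\tau(\gamma)=+\infty$.
\item The \emph{value function} and the set of \emph{optimal curves} are
\begin{align*}
\varphi_k(x)&=\inf\{J(\gamma)\mid\gamma\in\Adm(k),\ \gamma(0)=x\}\in[0,+\infty],\\
\Opt(k)&=\{\gamma\in\Adm(k)\mid J(\gamma)=\varphi_k(\gamma(0))\}.
\end{align*}
\end{enumerate}
\end{definition}

\begin{definition}
For $Q\in\PP(\CX)$, set $k_Q(t,x)=K({e_t}_\#Q,x)$. We call $Q$ an \emph{equilibrium} of $\MFG(X,\Gamma,K,g,m_0)$ if ${e_0}_\#Q=m_0$ and $Q(\Opt(k_Q))=1$.
\end{definition}

Thus, at an equilibrium, almost every agent either exits at the least possible cost or cannot exit by any admissible trajectory. The second alternative can occur when $K$ vanishes (Remark~\ref{rem:gridlock}). Theorem~\ref{thm:asymptotic} gives a condition that rules it out.

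\subsection{Main assumptions and their consequences}

The following hypotheses are in force throughout. We fix a point $\mathbf 0\in X$.
\begin{enumerate}[label={\textup{(H\arabic*)}}]
\item\label{H1} $X$ is proper.
\item\label{H2} $\Gamma$ is nonempty and closed, and $g\colon\Gamma\to\R_+$ is lower semicontinuous.
\item\label{H3} $K$ is continuous, and there is $M\ge1$ such that $0\le K(\mu,x)\le M(1+\dist(\mathbf0,x))$ for all $(\mu,x)$.
\item\label{H4} On each ball of $X$, the function $K(\mu,\cdot)$ is Lipschitz, uniformly in $\mu$.
\end{enumerate}
For existence, we need any \emph{one} of the following.
\begin{enumerate}[label={\textup{(A\arabic*)}}]
\item\label{A1} $K(\mu,z)>0$ for all $\mu\in\PP(X)$ and $z\in\Gamma$.
\item\label{A2} $X$ is quasiconvex, and $m_0(A)=0$ for every porous set $A\subset X$.
\item\label{A3} $X$ is a closed subset of $\R^d$ with the Euclidean distance, $m_0(\partial X)=0$, and $m_0(S\cap X)=0$ for every $C^1$ hypersurface $S$.
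\end{enumerate}

As in \cite[Proposition~3.8]{Maz}, the hypotheses on $K$ are easy to check for \eqref{eq:kernel}.

\begin{proposition}\label{prop:kernel}
Let $\kappa\colon\R_+\to\R_+$ be locally Lipschitz. Let $\chi\colon X\times X\to\R_+$ be bounded and continuous, with $\chi(\cdot,y)$ Lipschitz on each ball uniformly in $y$. Then \eqref{eq:kernel} is bounded and satisfies \ref{H3} and \ref{H4}.
\end{proposition}

\begin{proof}
The integral in \eqref{eq:kernel} is bounded, continuous in $\mu$ for fixed $x$, and Lipschitz in $x$ on each ball uniformly in $\mu$. It is therefore jointly continuous. Composition with $\kappa$ preserves these properties.
\end{proof}

Our agents may cross $\Gamma$ and stop at a cheaper exit, whereas those of \cite{Maz} must stop when they first touch $\Gamma$. Under the assumptions of \cite{Maz}, the two rules agree. To see this, let $\tau_\Gamma(\gamma)=\inf\{t\mid\gamma(t)\in\Gamma\}$, and define $J_\Gamma$ like $J$ with $\tau_\Gamma$ in place of $\tau$.

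\begin{proposition}\label{prop:first-hit}
Assume that $g$ is constant on $\Gamma$, or that $k\le K_{\max}$ and $g$ is $L_g$-Lipschitz on $\Gamma$ with $L_gK_{\max}<1$. Then $\varphi_k(x)$ is the infimum of $J_\Gamma$ over admissible curves starting at $x$. If it is finite, the optimal curves starting at $x$ are exactly the minimizers of $J_\Gamma$ that are constant after $\tau_\Gamma$.
\end{proposition}

\begin{proof}
Stopping a curve at $\tau_\Gamma<+\infty$ preserves admissibility and $J_\Gamma$, and the stopped curve satisfies $J=J_\Gamma$. If $\gamma$ is admissible, $J(\gamma)<+\infty$, and $\gamma$ is not constant after $\tau_\Gamma$, then $\tau_\Gamma<\tau$ and $g(\gamma(\tau_\Gamma))-g(\gamma(\tau))<\tau-\tau_\Gamma$. Hence $J_\Gamma(\gamma)<J(\gamma)$. Both claims follow.
\end{proof}

\subsection{Comparison to other works}

In addition to \ref{H1}--\ref{H4}, the existence theorem of \cite{Maz} assumes that $X$ is quasiconvex, that $0<K_{\min}\le K\le K_{\max}$, and that $g$ is Lipschitz with $L_gK_{\max}<1$. In that setting \ref{A1} holds and all values are finite. By Proposition~\ref{prop:first-hit}, our equilibria are then exactly the weak equilibria of \cite[Definition~3.5]{Maz}, and the last assertion of Theorem~\ref{thm:existence} shows that they are strong equilibria in the sense of that definition. So Theorem~\ref{thm:existence} contains \cite[Theorem~5.2]{Maz}.

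We keep the compactness of balls and the local Lipschitz condition of \cite{Maz}. The weaker assumption on $g$ relies on the agents' freedom to choose their exit. The removal of $K_{\min}$ does not: for $g$ as in Proposition~\ref{prop:first-hit}, our results apply to the original stopping rule.

Case \ref{A1} requires no connectedness, so it also covers several populations, as studied in \cite{SM1}, and even a continuum of them. Indeed, let $Y$ be proper, let $\Lambda$ be a compact metric space of types, and equip $X=Y\times\Lambda$ with the distance $\dist_Y+\sqrt{\dist_\Lambda}$. The type is constant along admissible curves, while the target, cost, and speed may depend on it.

A lack of controllability also arises in the state-constrained games with control on the acceleration of \cite{AMMT}. There the dynamics do not depend on the crowd, whereas here the exceptional starting points depend on the unknown equilibrium. The recent work \cite{MPS} treats a free final time with agents interacting through the running cost, rather than through a constraint such as \eqref{eq:constraint}.

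\section{Preliminary results}\label{sec:prelim}

\subsection{Properties of the optimal control problem}

A \emph{speed field} is a continuous function $k\colon\R_+\times X\to\R_+$ that is bounded by $\bar k(t,x)=M(1+\dist(\mathbf0,x))$ and is Lipschitz in $x$ on each ball, uniformly in $t$. In this section $k$ and $k_n$ are speed fields, and $k_n\to k$ means locally uniform convergence. We set
\[
\mathcal A=\Adm(\bar k),\qquad\mathcal A_R=\{\gamma\in\mathcal A\mid\dist(\mathbf0,\gamma(0))\le R\}.
\]

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item The functions $\tau$ and $J$ are lower semicontinuous on $\CX$.
\item If $k_n\to k$, $\gamma_n\in\Adm(k_n)$, and $\gamma_n\to\gamma$, then $\gamma\in\Adm(k)$.
\item The set $\mathcal A$ is closed and each $\mathcal A_R$ is compact.
\item An optimal curve starts from every point. Moreover, $\varphi_k$ is lower semicontinuous and $\Opt(k)$ is Borel.
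\end{enumerate}
\end{lemma}

\begin{proof}
For (a), it suffices to consider $\gamma_n\to\gamma$ with $\tau(\gamma_n)\to\theta<+\infty$. Then $\gamma$ is constant on $[\theta,+\infty)$ and $\gamma_n(\tau(\gamma_n))\to\gamma(\theta)$. The extended function $g$ is lower semicontinuous on $X$. Thus $\tau(\gamma)\le\theta$ and $J(\gamma)\le\theta+g(\gamma(\theta))\le\liminf J(\gamma_n)$.

For (b), pass to the limit in \eqref{eq:adm}. In particular, $\mathcal A$ and $\mathcal A_R$ are closed. By Gr\"onwall's inequality, curves in $\mathcal A_R$ satisfy $1+\dist(\mathbf0,\gamma(t))\le(1+R)e^{Mt}$. They are therefore bounded and equi-Lipschitz on bounded intervals, and (c) follows from the Arzel\`a--Ascoli theorem.

The admissible curves starting at $x$ form a compact set containing the constant curve, so $J$ attains its minimum there. Let $x_n\to x$, and pass to a subsequence realizing $\liminf\varphi_k(x_n)$ along which optimal curves from $x_n$ converge. Then (a) and (b) give $\varphi_k(x)\le\liminf\varphi_k(x_n)$. Finally, $\Opt(k)$ is the subset of a closed set on which two Borel functions agree.
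\end{proof}

To study upper semicontinuity, we separate the path of an agent from the motion along it.

\begin{definition}
A \emph{route} from $x$ is a pair $(\sigma,\ell)$, where $\ell\ge0$ and $\sigma\colon\R_+\to X$ is $1$-Lipschitz, starts at $x$, and is constant on $[\ell,+\infty)$. Its \emph{progress} under $k$ is the solution $s$ of
\begin{equation}\label{eq:progress}
\dot s(t)=k\bigl(t,\sigma(s(t))\bigr),\qquad s(0)=0.
\end{equation}
\end{definition}

The right-hand side of \eqref{eq:progress} is continuous, bounded, nonnegative, and Lipschitz in $s$. Hence the progress is unique, globally defined, and nondecreasing. It may continue to grow after reaching $\ell$, and this excess measures the margin of the agent.

\begin{lemma}\label{lem:route}
If a route $(\sigma,\ell)$ from $x$ satisfies $s(\theta)\ge\ell$, then $\varphi_k(x)\le\theta+g(\sigma(\ell))$. Conversely, if $\varphi_k(x)<+\infty$, there are a route from $x$ and a time $\theta$ such that
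\begin{equation}\label{eq:optimal-route}
s(\theta)=\ell,\qquad\theta+g(\sigma(\ell))=\varphi_k(x).
\end{equation}
\end{lemma}

\begin{proof}
The curve $\sigma\circ s$ is admissible and equals $\sigma(\ell)$ after time $\theta$, which proves the first claim. For the second, take an optimal curve $\gamma$ from $x$ and set
\[
\theta=\tau(\gamma),\qquad u(t)=\int_0^tk(r,\gamma(r))\diff r,\qquad\ell=u(\theta).
\]
By \eqref{eq:adm}, the formula $\sigma(u(t))=\gamma(t)$, $t\le\theta$, defines a $1$-Lipschitz curve on $[0,\ell]$. Extend it by a constant. Then $u$ solves \eqref{eq:progress} on $[0,\theta]$, and \eqref{eq:optimal-route} follows.
\end{proof}

We define the least cost achievable with a positive margin, and the \emph{exceptional set}, by
\begin{align*}
\varphi_k^+(x)&=\inf\{\theta+g(\sigma(\ell))\mid(\sigma,\ell)\text{ is a route from }x,\ \theta\ge0,\ s(\theta)>\ell\},\\
E_k&=\{x\in X\mid\varphi_k(x)<\min(\varphi_k^+(x),g(x))\}.
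\end{align*}
Lemma~\ref{lem:route} and the constant curves show that $\varphi_k\le\min(\varphi_k^+,g)$. In the example of the introduction, $E_k=\{-1/2,1/2\}$.

\begin{lemma}\label{lem:usc}
Let $k_n\to k$.
\begin{enumerate}
\item If $x\notin E_k$, then $\limsup\varphi_{k_n}(x)\le\varphi_k(x)$.
\item If $X$ is quasiconvex and $x_n\to x$, then $\limsup\varphi_{k_n}(x_n)\le\varphi_k^+(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), put $x_n=x$. In both cases $x_n$ is joined to $x$ by a curve of length $\varepsilon_n\to0$. Let $(\sigma,\ell)$ be a route from $x$ with $s(\theta)>\ell$. Following the joining curve at unit speed and then $\sigma$ gives a route $(\sigma_n,\ell+\varepsilon_n)$ from $x_n$, with $\dist(\sigma_n(w),\sigma(w))\le\varepsilon_n$ for all $w$. Hence $k_n(t,\sigma_n(w))\to k(t,\sigma(w))$ uniformly on $[0,\theta]\times\R_+$.

The limit is Lipschitz in $w$. By Gr\"onwall's inequality, the progress $s_n$ of $\sigma_n$ under $k_n$ satisfies $s_n(\theta)\to s(\theta)$. For large $n$ we get $s_n(\theta)>\ell+\varepsilon_n$, so $\varphi_{k_n}(x_n)\le\theta+g(\sigma(\ell))$. Thus $\limsup\varphi_{k_n}(x_n)\le\varphi_k^+(x)$. This proves (b), and also (a) because $\varphi_{k_n}(x)\le g(x)$.
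\end{proof}

The next lemma gives a condition under which shortening part of a route creates a margin. It involves no lower bound on $k$.

\begin{lemma}\label{lem:shortcut}
Let $(\sigma,\ell)$ be a route from $x$ with $s(\theta)=\ell$. Let $L>0$ be a Lipschitz constant of all the functions $k(t,\cdot)$ on $\overline B(x,2\ell)$, and set $C=Le^{2L\theta}$. Take $0\le a<b\le\theta$ such that $u:=s(a)<v:=s(b)$.

Let $\beta\colon[u,v]\to X$ be $\lambda$-Lipschitz, with $\lambda\in[0,1]$ and $\beta(v)=\sigma(v)$. If $u>0$, assume that $\beta(u)=\sigma(u)$ and set $y=x$. If $u=0$, set $y=\beta(0)$. Let $\Delta=\max_{w\in[u,v]}\dist(\beta(w),\sigma(w))$. If
\begin{equation}\label{eq:gain}
(1-\lambda)(v-u)>C(b-a)\Delta,
\end{equation}
then $\varphi_k^+(y)\le\theta+g(\sigma(\ell))$.
\end{lemma}

\begin{proof}
Let $\varepsilon=(1-\lambda)(v-u)$. Define a route $(\tilde\sigma,\ell-\varepsilon)$ from $y$ by
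\[
\begin{aligned}
\tilde\sigma(w)&=\sigma(w)&&\text{for }0\le w<u,\\
\tilde\sigma(u+\lambda(w-u))&=\beta(w)&&\text{for }u\le w\le v,\\
\tilde\sigma(w-\varepsilon)&=\sigma(w)&&\text{for }w\ge v.
\end{aligned}
\]
It stays in $\overline B(x,2\ell)$ and ends at $\sigma(\ell)$. Its progress $\tilde s$ satisfies $\tilde s(a)\ge u$. This is clear if $u=0$, and otherwise $\tilde s=s$ on $[0,a]$ by uniqueness.

On $[a,b]$, set $z=\tilde s-u-\lambda(s-u)$. Then $z(a)\ge0$ and
\[
\dot z=\bigl[k(t,\tilde\sigma(\tilde s))-k(t,\beta(s))\bigr]+\bigl[k(t,\beta(s))-k(t,\sigma(s))\bigr]+(1-\lambda)\dot s.
\]
Since $\beta(s)=\tilde\sigma(\tilde s-z)$, the first bracket equals $p(t)z(t)$ for a measurable function $p$ with $|p|\le L$. The second bracket is at least $-L\Delta$, and $\dot s\ge0$. Variation of constants and \eqref{eq:gain} give
\[
z(b)\ge e^{-L\theta}\varepsilon-e^{L\theta}L(b-a)\Delta>0.
\]
Equivalently, $\tilde s(b)+\varepsilon>v=s(b)$. After time $b$, both $\tilde s+\varepsilon$ and $s$ remain in $[v,+\infty)$ and solve $\dot w=k(t,\sigma(w))$. They stay strictly ordered, so $\tilde s(\theta)>\ell-\varepsilon$.
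\end{proof}

We can now prove the main estimate.

\begin{proposition}\label{prop:exceptional}
Let $k$ be a speed field.
\begin{enumerate}
\item If $k>0$ on $\R_+\times\Gamma$, then $\varphi_k^+=\varphi_k$. In particular, $E_k=\emptyset$.
\item If $X$ is quasiconvex, then $E_k$ is a countable union of porous sets.
\item Let $X$ be a closed subset of $\R^d$ with the Euclidean distance. Then $\mu(E_k\setminus\partial X)=0$ for every $\mu\in\PP(\R^d)$ that vanishes on all $C^1$ hypersurfaces.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), we may assume that $\varphi_k(x)<+\infty$ and take a route satisfying \eqref{eq:optimal-route}. Since $\sigma(\ell)\in\Gamma$, we have $\dot s(\theta)>0$. Thus $s(\theta')>\ell$ for all $\theta'>\theta$, and $\varphi_k^+(x)\le\varphi_k(x)$.

For (b) and (c), write $E_k$ as the union, over rational $q$, of the sets
\[
A_q=\{x\in X\mid\varphi_k(x)<q<\min(\varphi_k^+(x),g(x))\}.
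\]
Fix $q$ and $x\in A_q$, and take a route satisfying \eqref{eq:optimal-route}. We have $\ell>0$, because $\varphi_k(x)<g(x)$. Let $C$ be the constant of Lemma~\ref{lem:shortcut}, and set
\[
T(r)=\max\{t\in[0,\theta]\mid s(t)=r\},\qquad r\in[0,\ell].
\]
The function $T$ is increasing. Its right limit $t'$ at $0$ satisfies $s(t')=0$, so $t'=T(0)$.

\medskip\noindent\emph{Step 1: holes along the route.}
Fix $\lambda\in(0,1)$. Suppose that $y$ is joined to $\sigma(r)$ by a curve of length at most $\lambda r$. Parametrize this curve at constant speed on $[0,r]$, and use it as $\beta$ in Lemma~\ref{lem:shortcut}, with $a=T(0)$ and $b=T(r)$. Since $\Delta\le2r$, condition \eqref{eq:gain} holds whenever $2C(T(r)-T(0))<1-\lambda$. In that case $\varphi_k^+(y)<q$. Hence, for each $\lambda\in(0,1)$ and all small $r>0$,
\begin{equation}\label{eq:hole}
\text{no point of $A_q$ is joined to $\sigma(r)$ by a curve of length at most $\lambda r$.}
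\end{equation}
If $X$ is quasiconvex, we take $\lambda=1/2$ and find that $B(\sigma(r),r/(2D))$ misses $A_q$. As $\dist(x,\sigma(r))\le r$, the set $A_q$ is porous. This proves (b).

From now on, $X\subset\R^d$ and $x$ is an interior point of $X$. Segments near $x$ lie in $X$, so \eqref{eq:hole} gives, for each $\lambda\in(0,1)$,
\begin{equation}\label{eq:ball}
B(\sigma(r),\lambda r)\cap\overline{A_q}=\emptyset\qquad\text{for all small }r>0.
\end{equation}

\medskip\noindent\emph{Step 2: the route has an initial direction.}
For small $0<u<v$, let $\beta$ be the affine map that agrees with $\sigma$ at $u$ and $v$. Its derivative $\xi$ is the mean of $\dot\sigma$ on $[u,v]$. With $\Delta$ as in Lemma~\ref{lem:shortcut}, the Cauchy--Schwarz inequality gives
\[
\Delta^2\le(v-u)\int_u^v|\dot\sigma-\xi|^2\le(v-u)^2(1-|\xi|^2)\le2(v-u)^2(1-|\xi|).
\]
Since $\varphi_k^+(x)>\varphi_k(x)$, inequality \eqref{eq:gain} must fail for $\lambda=|\xi|$, $a=T(u)$, and $b=T(v)$. That is, $(1-|\xi|)(v-u)\le C(T(v)-T(u))\Delta$. Combining the two estimates, we obtain
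\begin{equation}\label{eq:chord}
\Delta\le2C(v-u)(T(v)-T(u)).
\end{equation}
For large $j$, let $r_j=2^{-j}$ and $\xi_j=(\sigma(r_j)-\sigma(r_{j+1}))/r_{j+1}$. Take $u=r_{j+2}$ and $v=r_j$. Since $|\sigma(r_{j+1})-\beta(r_{j+1})|\le\Delta$, estimate \eqref{eq:chord} yields
\[
|\xi_j-\xi_{j+1}|\le\frac\Delta{r_{j+1}}+\frac\Delta{r_{j+2}}\le9C\bigl(T(r_j)-T(r_{j+2})\bigr).
\]
The right-hand side telescopes, so $\xi_j$ converges to a vector $\nu$. Therefore
\begin{equation}\label{eq:direction}
\frac{\sigma(r_j)-x}{r_j}=\sum_{i\ge j}2^{j-i-1}\xi_i\longrightarrow\nu.
\end{equation}
Clearly $|\nu|\le1$. Since $x\in A_q$, property \eqref{eq:ball} forces $|\nu|=1$.

\medskip\noindent\emph{Step 3: this direction is normal to $\overline{A_q}$.}
For $x'\in\overline{A_q}$ and a unit vector $\nu'$, set
\[
\omega_n(x',\nu')=\sup\Bigl\{\frac{\langle\nu',y-x'\rangle_+}{|y-x'|}\Bigm|y\in\overline{A_q},\ 0<|y-x'|<\frac1n\Bigr\},
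\]
with $\sup\emptyset=0$. We claim that $\omega_n(x,\nu)\to0$.

Fix $\alpha\in(0,1)$, and then $\lambda<1$ with $\lambda>\sqrt{1-\alpha^2/2}$. Let $y\ne x$ be close to $x$, with $\langle\nu,y-x\rangle\ge\alpha|y-x|$. Choose $j$ such that $\alpha r_j/2<|y-x|\le\alpha r_j$. Then
\[
|y-x-r_j\nu|^2\le|y-x|^2-2\alpha r_j|y-x|+r_j^2\le r_j^2-\alpha r_j|y-x|\le(1-\alpha^2/2)r_j^2.
\]
If $y$ is close enough to $x$, then $j$ is large, and \eqref{eq:direction} gives $|y-\sigma(r_j)|<\lambda r_j$. By \eqref{eq:ball}, $y\notin\overline{A_q}$. So $\omega_n(x,\nu)\le\alpha$ for large $n$, which proves the claim.

\medskip\noindent\emph{Step 4: conclusion.}
Each $\omega_n$ is lower semicontinuous, so $\mathcal N=\{(x',\nu')\mid\omega_n(x',\nu')\to0\}$ is Borel. By Step~3, its projection $A'\subset\overline{A_q}$ contains $A_q\setminus\partial X$. The Jankov--von Neumann theorem shows that $A'$ is $\mu$-measurable and provides a $\mu$-measurable selection $x'\mapsto\nu(x')$ of $\mathcal N$.

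Suppose that $\mu(A')>0$. By the theorems of Lusin and Egorov, there is a compact set $Z\subset A'$ of positive measure on which $\nu(\cdot)$ is continuous and $\bar\omega_n:=\sup_{x'\in Z}\omega_n(x',\nu(x'))\to0$. For $x',y\in Z$ with $0<|y-x'|<1/n$, using the definition of $\omega_n$ at both points gives
\[
-\bar\omega_n-|\nu(x')-\nu(y)|\le\frac{\langle\nu(x'),y-x'\rangle}{|y-x'|}\le\bar\omega_n.
\]
By Whitney's theorem, some $f\in C^1(\R^d)$ satisfies $f=0$ and $\nabla f=\nu$ on $Z$. Thus $Z$ lies in the $C^1$ hypersurface $\{f=0,\ \nabla f\ne0\}$, which contradicts $\mu(Z)>0$. Hence $\mu(A')=0$, and (c) follows.
\end{proof}

\subsection{Properties of the mean field game}

\begin{lemma}\label{lem:kQ}
The map $(t,Q)\mapsto{e_t}_\#Q$ is continuous. Each $k_Q$ is a speed field, and $Q_n\to Q$ implies $k_{Q_n}\to k_Q$. If one of \ref{A1}--\ref{A3} holds, then $m_0(E_{k_Q})=0$ for every $Q\in\PP(\CX)$.
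\end{lemma}

\begin{proof}
The measure ${e_t}_\#Q$ is the image of $\delta_t\otimes Q$ under the continuous map $(t,\gamma)\mapsto\gamma(t)$, which gives the first claim. Hence $k_Q(t,x)$ is jointly continuous in $(Q,t,x)$. With \ref{H3} and \ref{H4}, this gives the second sentence. The last claim follows from Proposition~\ref{prop:exceptional}.
\end{proof}

A limit of optimal curves need not be optimal, but a version of this property survives at the level of measures.

\begin{proposition}\label{prop:limit}
Let $k_n\to k$ be speed fields, and let $P_n\to P$ in $\PP(\CX)$ with $P_n(\Opt(k_n))=1$.
\begin{enumerate}
\item If ${e_0}_\#P_n=m_0$ for all $n$ and $m_0(E_k)=0$, then $P(\Opt(k))=1$.
\item If $X$ is quasiconvex, then every $\gamma\in\supp P$ with $\varphi_k^+(\gamma(0))=\varphi_k(\gamma(0))$ belongs to $\Opt(k)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\gamma\in\supp P$. Every open neighborhood $U$ of $\gamma$ satisfies $\liminf P_n(U)\ge P(U)>0$. Hence $\gamma$ is a limit of curves $\gamma_n\in\Opt(k_n)$, and it is admissible by Lemma~\ref{lem:basic}(b). If $X$ is quasiconvex, Lemmas~\ref{lem:basic}(a) and~\ref{lem:usc}(b) give
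\[
J(\gamma)\le\liminf\varphi_{k_n}(\gamma_n(0))\le\varphi_k^+(\gamma(0)),
\]
which proves (b).

For (a), let $H(r)=1-e^{-r}$ on $[0,+\infty]$. The function $H\circ J$ is bounded and lower semicontinuous, and ${e_0}_\#P=m_0$. By weak convergence, the reverse Fatou lemma, and Lemma~\ref{lem:usc}(a),
\begin{align*}
\int H\circ J\diff P&\le\liminf\int H\circ J\diff P_n=\liminf\int H\circ\varphi_{k_n}\diff m_0\\
&\le\int H\circ\varphi_k\diff m_0=\int H\circ\varphi_k\circ e_0\diff P.
\end{align*}
On $\supp P$ we have $J\ge\varphi_k\circ e_0$. Since $H$ is strictly increasing, equality holds $P$-almost everywhere.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Existence of equilibria}

\begin{theorem}\label{thm:existence}
Assume \ref{H1}--\ref{H4} and one of \ref{A1}, \ref{A2}, \ref{A3}. Then $\MFG(X,\Gamma,K,g,m_0)$ has an equilibrium. If \ref{A1} holds and $X$ is quasiconvex, every equilibrium $Q$ also satisfies $\supp Q\subset\Opt(k_Q)$.
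\end{theorem}

\begin{proof}
Let
\[
\mathfrak Q=\{Q\in\PP(\CX)\mid Q(\mathcal A)=1,\ {e_0}_\#Q=m_0\}.
\]
This set is convex and closed, and it contains a measure carried by constant curves. Its elements satisfy $Q(\mathcal A_R)=m_0(\overline B(\mathbf0,R))$. By Lemma~\ref{lem:basic}(c) and Prokhorov's theorem, $\mathfrak Q$ is a compact metrizable subset of the space of finite signed measures with the weak topology. For $Q\in\mathfrak Q$, define the convex set
\[
F(Q)=\{P\in\mathfrak Q\mid P(\Opt(k_Q))=1\}.
\]

By Lemma~\ref{lem:basic}(d), the set $\{(\gamma(0),\gamma)\mid\gamma\in\Opt(k_Q)\}$ is Borel and projects onto $X$. It therefore has a universally measurable selection $\Phi\colon X\to\CX$. Since $\Opt(k_Q)\subset\mathcal A$, we have $\Phi_\#m_0\in F(Q)$, so $F(Q)\ne\emptyset$. The graph of $F$ is closed by Lemma~\ref{lem:kQ} and Proposition~\ref{prop:limit}(a). The Kakutani--Fan--Glicksberg theorem provides $Q\in F(Q)$, which is an equilibrium.

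For the last assertion, use Proposition~\ref{prop:exceptional}(a) and apply Proposition~\ref{prop:limit}(b) to constant sequences.
\end{proof}

\begin{corollary}\label{cor:hughes}
Let $X\subset\R^d$ be closed, and assume that $X$ is quasiconvex or that $\partial X$ has Lebesgue measure zero. Assume \ref{H2}, and let $K$ be as in Proposition~\ref{prop:kernel}, for instance with $\kappa(s)=(1-s)_+$. Then $\MFG(X,\Gamma,K,g,m_0)$ has an equilibrium for every $m_0\in\PP(X)$ that is absolutely continuous with respect to the Lebesgue measure.
\end{corollary}

\begin{proof}
In the first case \ref{A2} holds by Remark~\ref{rem:porous}. In the second, \ref{A3} holds.
\end{proof}

We now show that \ref{A1} cannot simply be dropped for general $m_0$, and that \ref{A3} is optimal in $\R^d$ up to the smoothness of the hypersurfaces. The construction offers the agents a near exit and a far one. The near exit becomes jammed if many agents head for it, and it also closes once many agents approach the far exit.

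\begin{theorem}\label{thm:nonexistence}
Let $m_0\in\PP(\R^d)$ give positive mass to some $C^2$ hypersurface. Then there are a nonempty closed set $\Gamma$ and a bounded Lipschitz kernel $\chi\ge0$ such that, for
\[
K(\mu,x)=\Bigl(1-\int\chi(x,y)\diff\mu(y)\Bigr)_+,
\]
the game $\MFG(\R^d,\Gamma,K,0,m_0)$ has no equilibrium.
\end{theorem}

\begin{proof}
A $C^2$ hypersurface is covered by countably many rotated graphs of compactly supported $C^2$ functions on $\R^{d-1}$ (by points, if $d=1$). One such graph $S$ has mass $p=m_0(S)>0$. Let $f$ be the signed distance to $S$, which is $1$-Lipschitz, and let $\mathbf n$ be the unit normal pointing into $\{f>0\}$. The function defining $S$ has bounded second derivatives, so there is $r_0>0$ such that $f(x+r\mathbf n(x))=r$ for $x\in S$ and $|r|\le r_0$.

Dilating space and time by the same factor preserves the class of games in the statement. We may thus assume that
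\[
r_0\ge4,\qquad m_0(\{0<|f|<5\})\le p/4.
\]
Let $\psi(u)=\min(1,u_+)$. Choose a Lipschitz function $\eta\colon\R\to[0,1]$ equal to $\psi$ on $[-2,1]$, to $1$ on $[-4,-3]$, and to $0$ outside $(-5,5)$. Set
\[
\Gamma=\{f\le-4\}\cup\{f\ge1\},\qquad\chi(x,y)=\frac2p\,\psi(f(x))\,\eta(f(y)).
\]
Suppose that $Q$ is an equilibrium. Then $k_Q(t,x)=V(t,f(x))$, where
\[
V(t,u)=\bigl(1-\psi(u)I(t)\bigr)_+,\qquad I(t)=\frac2p\int\eta\bigl(f(\gamma(t))\bigr)\diff Q(\gamma).
\]
Agents starting in $\{|f|\ge5\}\subset\Gamma$ have value zero and do not move. Hence the agents starting outside $S$ contribute at most $1/2$ to $I(t)$.

Let $v$ solve $\dot v=V(t,v)$ with $v(0)=0$, and let $T=\inf\{t\mid v(t)=1\}\in(0,+\infty]$. For $x\in S$, the curves $x-\min(t,4)\mathbf n(x)$ and $x+\min(v(t),1)\mathbf n(x)$ are admissible. So the value on $S$ is at most $\min(4,T)$.

Let $\gamma$ be an optimal curve starting on $S$, and put $u=f\circ\gamma$. Then $|\dot u|\le V(t,u)\le1$ a.e., so $-t\le u(t)\le v(t)$. There are two possibilities.
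\begin{itemize}
\item The curve ends in $\{f\le-4\}$. Then $\tau(\gamma)\ge4$. This forces $\tau(\gamma)=4\le T$ and $u(t)=-\min(t,4)$.
\item The curve ends in $\{f\ge1\}$. Then $\tau(\gamma)\ge T$. This forces $\tau(\gamma)=T\le4$ and $u(T)=v(T)$. By strict comparison, $u=v$ on $[0,T]$.
\end{itemize}
Let $p_-$ and $p_+$ be the masses of these two classes of curves, so that $p_-+p_+=p$.

If $p_+\ge p/2$, then $T\le4$ and $I(t)\ge\eta(v(t))=v(t)$ on $[0,T]$. Hence $\dot v\le1-v^2$ there, and $v(T)\le\tanh T<1$. This contradicts the definition of $T$.

Otherwise $p_->p/2$. Then $T\ge4$, so $v(3)<1$. Moreover, $I(t)\ge1$ for $t\ge3$, so the constant $1$ solves $\dot w=V(t,w)$ on $[3,+\infty)$. By strict comparison, $T=+\infty$, and therefore $p_+=0$. But then, for $t\le2$, almost all agents from $S$ lie in $\{-2\le f\le0\}$, where $\eta\circ f=0$. Thus $I\le1/2$ and $\dot v\ge1/2$ on $[0,2]$. This gives $T\le2$, again a contradiction.
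\end{proof}

In this example the value on $S$ is at most $4$, whatever the crowd does. In particular, when $m_0$ is carried by $S$, no agent can be trapped, and there is still no equilibrium. Combining Theorems~\ref{thm:existence} and~\ref{thm:nonexistence} in dimension one gives an exact criterion.

\begin{corollary}
Let $m_0\in\PP(\R)$. Every game $\MFG(\R,\Gamma,K,g,m_0)$ satisfying \ref{H2}--\ref{H4} has an equilibrium if and only if $m_0$ has no atoms.
\end{corollary}

\subsection{Asymptotic behavior}

When $K\ge K_{\min}>0$ and $X$ is quasiconvex, an agent can reach the target at a guaranteed speed regardless of the others. This is the basis of the convergence results in \cite[Theorem~5.4]{Maz} and \cite{SM1}. When $K$ vanishes, the crowd need not leave.

\begin{remark}\label{rem:gridlock}
Suppose that $m_0(\Gamma)=0$ and $K(m_0,x)=0$ for $m_0$-almost every $x$. If nobody moves, every route from such a point has zero progress. By Lemma~\ref{lem:route}, the value is $m_0$-a.e.\ infinite. Thus standing still is an equilibrium.
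\end{remark}

We show that permanent jams do not occur if agents can be stopped only by others who are ahead of them. Fix a nonempty closed set $\Gamma_0\subset\Gamma$ with $G:=\sup_{\Gamma_0}g<+\infty$. Let $\rho(x)$ be the infimum of $\ell$ over all routes $(\sigma,\ell)$ from $x$ ending in $\Gamma_0$. This is the value function for the target $\Gamma_0$, zero exit cost, and unit speed. By Lemmas~\ref{lem:basic} and~\ref{lem:route}, $\rho$ is lower semicontinuous and the infimum is attained when finite. Our assumption is the following.
\begin{enumerate}[label={\textup{(H\arabic*)}},start=5]
\item\label{H5} There are $c,\delta>0$ and an integer $N\ge1$ such that $K(\mu,x)\ge c$ whenever $\rho(x)<+\infty$ and
\[
\mu\bigl(\{y\in X\setminus\Gamma\mid\rho(y)\le\rho(x)-\delta\}\bigr)\le1/N.
\]
\end{enumerate}
If $\Gamma_0=\Gamma$, then \ref{H5} implies \ref{A1}, so equilibria exist for every $m_0$.

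\begin{theorem}\label{thm:asymptotic}
Assume \ref{H1}--\ref{H5}. Let $Q$ be an equilibrium, and set $m_t={e_t}_\#Q$ and
\[
\Theta(x)=N\Bigl(G+\frac{\rho(x)+\delta}{c}\Bigr).
\]
Then $\varphi_{k_Q}\le\Theta$ on $X$. If $\rho$ is finite $m_0$-almost everywhere, the following also hold.
\begin{enumerate}
\item $Q$-almost every curve $\gamma$ stops at a point of $\Gamma$ by time $\Theta(\gamma(0))$. We denote the law of this point by $m_\infty$.
\item For every Borel set $A$, we have $|m_t(A)-m_\infty(A)|\le m_0(\{\Theta>t\})$. Thus $m_t\to m_\infty$ in total variation, and $m_t=m_\infty$ after a finite time if $\rho$ is bounded on $\supp m_0$.
\item If $K\le K_{\max}$, then for every $p\in[1,+\infty)$,
\[
\mathbf W_p(m_t,m_\infty)^p\le K_{\max}^p\int_X(\Theta(x)-t)_+^p\diff m_0(x).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x$ with $\rho(x)<+\infty$. Choose an integer $n\ge1$ with $\rho(x)\le n\delta\le\rho(x)+\delta$, and let $h=G+n\delta/c$. Among the $N$ disjoint intervals $(jh,(j+1)h]$, $0\le j<N$, there is one, denoted by $W$, such that $Q(\{\tau\in W\})\le1/N$. For this $j$, set $t_i=jh+i\delta/c$ for $0\le i\le n$. Then
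\[
W=(t_0,t_n+G],\qquad t_n+G\le Nh\le\Theta(x).
\]

Call $(t,y)\in[t_0,t_n]\times X$ \emph{late} if no curve admissible on $[t,t_n]$ goes from $y$ to $\Gamma_0$. Any pair reached from a late pair by admissible motion, including waiting, is late. If an admissible curve $\gamma$ passes through a pair that is not late, concatenation gives $\varphi_{k_Q}(\gamma(0))\le t_n+G$. Applying this to the constant curve, we see that it suffices to show that $(t_0,x)$ is not late.

The same observation applies to an optimal curve $\gamma$. If $(t,\gamma(t))$ is not late, then $J(\gamma)\le t_n+G$. If also $\gamma(t)\notin\Gamma$, then $t<\tau(\gamma)\le J(\gamma)$. Hence
\begin{equation}\label{eq:window}
\gamma\in\Opt(k_Q),\quad\gamma(t)\notin\Gamma,\quad(t,\gamma(t))\text{ not late}\quad\Longrightarrow\quad\tau(\gamma)\in W.
\end{equation}

Suppose that $(t_0,x)$ is late. We construct late pairs $(t_i,y_i)$ with $\rho(y_i)\le(n-i)\delta$, starting from $y_0=x$. Given $y_i$ with $i<n$, let $b=(n-i)\delta$. If there is a late pair $(t,y)$ with $t\in[t_i,t_{i+1}]$ and $\rho(y)\le b-\delta$, we take $y_{i+1}=y$. Otherwise, \eqref{eq:window} shows that
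\[
m_t\bigl(\{y\notin\Gamma\mid\rho(y)\le b-\delta\}\bigr)\le Q(\{\tau\in W\})\le1/N\qquad\text{for all }t\in[t_i,t_{i+1}].
\]
By \ref{H5}, $k_Q\ge c$ on $[t_i,t_{i+1}]\times\{\rho\le b\}$. A shortest route from $y_i$ to $\Gamma_0$ stays in $\{\rho\le b\}$, so it can be followed at speed $c$ during this interval. It leads to a late pair $(t_{i+1},y_{i+1})$ with $\rho(y_{i+1})\le(\rho(y_i)-\delta)_+\le b-\delta$.

At the last step we obtain a late pair $(t_n,y_n)$ with $y_n\in\Gamma_0$, which is impossible. Thus $\varphi_{k_Q}\le\Theta$, and (a) follows. To prove (b) and (c), couple $m_t$ and $m_\infty$ through $\gamma\mapsto(\gamma(t),\gamma(\tau(\gamma)))$. Almost surely, these two points coincide when $\Theta(\gamma(0))\le t$. If $K\le K_{\max}$, their distance is at most $K_{\max}(\Theta(\gamma(0))-t)_+$.
\end{proof}

\begin{remark}
Under the assumptions of \cite{Maz}, \ref{H5} holds with $\Gamma_0$ a single point, $N=1$, and $c=K_{\min}$. The function $\Theta$ then grows linearly, like the bound on exit times used there.

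For an example in which $K$ may vanish, let $X$ be quasiconvex, $g$ bounded, and $\Gamma_0=\Gamma$. Take Hughes' law with a kernel as in Proposition~\ref{prop:kernel} that vanishes for $y\in\Gamma$ and satisfies
\[
\chi(x,y)\le\chi_0\min\bigl(1,(\rho(x)-\rho(y))_+\bigr)
\]
for some $\chi_0>0$. Such kernels look ahead, as in nonlocal traffic models \cite{BG}. Then \ref{H5} holds with $\delta=1/(4\chi_0)$, $N=\lceil4\chi_0\rceil$, and $c=1/2$. However large $\chi_0$ is, equilibria exist for every $m_0$, and at each of them a compactly supported crowd leaves in finite time.
\end{remark}

\subsection{Dependence on the speed and the initial distribution}

We finish with a counterpart of \cite[Theorem~5.7]{Maz} in which the speed is also allowed to vary.

\begin{theorem}\label{thm:stability}
Assume \ref{H1}--\ref{H4} and one of \ref{A1}--\ref{A3}. Let $K_n$ satisfy \ref{H4}, and \ref{H3} with a constant independent of $n$. Suppose that $K_n\to K$ uniformly on compact subsets of $\PP(X)\times X$ and that $m_{0,n}\to m_0$. Assume also one of the following:
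\begin{enumerate}
\item $m_{0,n}=m_0$ for every $n$;
\item $X$ is quasiconvex, and either \ref{A1} holds or $m_0(\Gamma)=0$.
\end{enumerate}
Then any sequence of equilibria $Q_n$ of $\MFG(X,\Gamma,K_n,g,m_{0,n})$ is relatively compact, and its limit points are equilibria of $\MFG(X,\Gamma,K,g,m_0)$.
\end{theorem}

\begin{proof}
Increase $M$ so that it serves for $K$ and all $K_n$. Then $Q_n(\mathcal A_R)=m_{0,n}(\overline B(\mathbf0,R))$. The sequence $(m_{0,n})$ is tight, so $(Q_n)$ is tight as well. Pass to a subsequence converging to some $Q$, and note that ${e_0}_\#Q=m_0$.

By Lemma~\ref{lem:kQ}, the measures ${e_t}_\#Q_n$ remain in a compact set when $t$ is bounded. Hence the speed fields $k_n(t,x)=K_n({e_t}_\#Q_n,x)$ converge locally uniformly to $k=k_Q$. The same lemma gives $m_0(E_k)=0$. In case (a), we conclude by Proposition~\ref{prop:limit}(a).

In case (b), the equality $\varphi_k^+=\varphi_k$ holds outside $E_k\cup\Gamma$, and it holds everywhere under \ref{A1}. It therefore holds $m_0$-almost everywhere, and we conclude by Proposition~\ref{prop:limit}(b).
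\end{proof}

In particular, under the assumptions of Theorem~\ref{thm:existence}, one may replace $K$ by $\max(K,1/n)$ and keep $m_0$ fixed. Equilibria of these nondegenerate games converge, along subsequences, to equilibria of the game with vanishing speed.

\end{document}
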